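# Many Winners, No Lies: Exactly Truthful Learning of Teams and Leaderboards via Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasting platforms select teams and publish rankings, so a forecaster may distort her reports to improve her future standing. We give no-regret algorithms for both tasks under which honest reporting is exactly optimal for non-myopic experts. With $N$ experts and $T$ rounds, we construct a single leaderboard that is truthful for every decreasing prize schedule. Its top $k$ positions have regret $O\big(k\log(eN/k)\sqrt{T\log NT}\big)$, simultaneously for all $k$. For teams of size at most $m$, we obtain regret $\tilde O(m\sqrt T)$ under graphic, transversal and other stable matroid constraints, and $\tilde O(m^2\sqrt T)$ under arbitrary downward-closed constraints. A simpler algorithm handles every downward-closed family with about one optimization call per round.

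We also show that every exactly truthful selection of $k\le N/256$ experts has regret $\Omega\big(k\min\{T,\sqrt T\log(N/k)\}\big)$. In this range the leaderboard is therefore optimal up to a factor $\sqrt{\log NT}$. Finally, for a natural submodular team utility, exact truthfulness forces linear regret even for teams of two.

## 1 Introduction

Forecasting and machine learning competitions rarely have a single winner. They publish leaderboards, award graded prizes, and recruit teams subject to quotas. Selecting by total score gives poor incentives, because a contestant can gain by making her score more variable, or less correlated with those of her rivals. A learner who wants to compete with the experts' actual beliefs must account for this.

Freeman et al. (2020) asked for a no-regret algorithm that is exactly truthful for *non-myopic* experts, who care about being selected in any future round. Komiyama et al. (2025) gave one for a single winner, with regret $O(\sqrt{NT}\log T)$. Sadeghi and Fazel (2023) introduced the problem with several winners per round, for experts who look one round ahead. To our knowledge, no regret bound is known for exactly truthful selection of several non-myopic experts.

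In this work, we first show that sublinear regret is possible under every downward-closed constraint. We drop a random half of the past rounds, choose a team on the remaining half, and use the dropped rounds to decide which members stay. This needs about one call to an optimization oracle per round and has regret $\tilde O(mT^{3/4}+m^{3/2}\sqrt T)$ (Theorem 3). Throughout, $\tilde O$ hides powers of $\log NT$.

***Square-root regret by extrapolation.*** Dropout shows each expert a different perturbation of the data, so the experts' selection probabilities do not quite fit together. We remove the mismatch by combining several dropout rates with signed weights. This turns any potential with a certain complex-analytic positivity property into an exactly truthful algorithm (Theorem 6). We obtain regret $\tilde O(m\sqrt T)$ for a broad class of matroids and $\tilde O(m^2\sqrt T)$ in general.

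***Truthful leaderboards.*** The same method gives a random ranking in which honesty maximizes each expert's probability of being in the top $k$, for every $k$ at once (Theorem 8). The learner does not need to know how the experts value the positions.

***Limits of truthfulness.*** We prove a lower bound of order $k\sqrt T\log(N/k)$ for selecting $k$ experts (Theorem 11). We also show that a truthful learner cannot reward an expert for being different from the others. This rules out sublinear regret for the submodular utility of Sadeghi and Fazel (Theorem 12).

**Paper Organization:** Section 2 gives the model and the oracle-efficient algorithm. Section 3 develops extrapolation and its applications. Section 4 proves the lower bounds. Two technical lemmas are proved in the appendices.

## 2 Dropout algorithm for selecting teams

***Problem Setting.*** There are $N\ge2$ experts and $T\ge2$ rounds. The family $\mathcal F\subseteq2^{[N]}$ of feasible teams is closed under subsets and contains all singletons. Its largest team has size $m$.

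In round $t$ the learner draws $A_t\in\mathcal F$ from a distribution determined by the earlier reports and outcomes. Every expert $i$ reports $r_{it}\in[0,1]$, and an outcome $y_t\in\{0,1\}$ is revealed. Expert $i$ scores $S_{it}=s(r_{it},y_t)\in[0,1]$. The rule $s$ is strictly proper: if $y\sim\mathrm{Bernoulli}(p)$, then $r=p$ uniquely maximizes $\mathbb E\,s(r,y)$.

For a fixed sequence of reports and outcomes, the regret is
$$\max_{A\in\mathcal F}\sum_{t}\sum_{i\in A}S_{it}-\mathbb E\sum_t\sum_{i\in A_t}S_{it}.$$
When reports are honest, this is the regret against the experts' beliefs.

We write $S$ for the $N\times T$ score matrix, $S_t$ for its $t$-th column, and $X=\sum_tS_t$. The matrix $S^t$ is $S$ with all columns after $t$ set to zero. Each of our algorithms applies one fixed randomized rule to $S^{t-1}$ in round $t$, with fresh randomness. The norm $\|\cdot\|$ is always the $\ell_\infty$ norm.

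***Incentives.*** We use the belief model of Witkowski et al. (2023) and Komiyama et al. (2025). Expert $i$ believes that the pairs $z_t=(y_t,(r_{jt})_{j\ne i})$ are independent across rounds. Within a round, the outcome and her rivals' reports may be arbitrarily correlated. Her honest report is her probability $p_{it}$ that $y_t=1$.

**Definition 1.** An algorithm is *truthful* if the following holds for every expert $i$, every such belief, all $t\le t'$, and every history before round $t$: reporting $p_{it},\dots,p_{it'}$ uniquely maximizes $\Pr[i\in A_{t'+1}]$. It is *weakly truthful* if these reports are a maximizer.

Call a function $G(S)$ *$i$-separable* if, for each $t$, it is affine in $S_{it}$ with a slope that does not depend on column $t$.

**Lemma 2.** *Suppose that, for each $i$, the rule selects $i$ with a probability $G_i(S)$ that is $i$-separable with positive slopes. Then the algorithm is truthful, even against adaptive deviations.*

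*Proof.* Fix $t'$. Let $V_t$ be the expectation of $G_i(S^{t'})$ given the first $t$ columns, when $i$ is honest after round $t$. The later columns are then independent of the earlier ones. Hence
$$V_t=aS_{it}+h\big((S_{jt})_{j\ne i}\big),$$
where $a>0$ and the function $h$ are determined by the first $t-1$ columns.

The law of $z_t$ does not depend on the history or on $r_{it}$. So the conditional expectation of $V_t$ is uniquely maximized by $r_{it}=p_{it}$, where it equals $V_{t-1}$. Thus $V_t$ is a supermartingale under every strategy, and a martingale only if the strategy is almost surely honest. ∎

***Dropout algorithm.*** Let $\mathrm{Opt}(Y)$ be a maximizer of $\sum_{i\in A}Y_i$ over $A\in\mathcal F$. Set
$$a=\sqrt{8T\log(4NT)},\qquad \sigma=\sqrt{T(m+a)},\qquad \epsilon=a/\sigma,$$
and let $\varphi(y)=e^{-|y|/\sigma}/(2\sigma)$ be the Laplace density.

> **Algorithm 1: Select on one half, confirm on the other**
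>
> **Input:** a score matrix $S$.
>
> 1. Draw $b\in\{0,1\}^T$ uniformly, and independent $\beta_{it}\sim\mathrm{Bernoulli}(S_{it})$. Put $u_i=2\sum_tb_tS_{it}$ and $v_i=2\sum_t(1-b_t)\beta_{it}$.
> 2. Draw $L\in\mathbb R^N$ with independent coordinates of density $\varphi$. Put $Y=u+L$ and $A=\mathrm{Opt}(Y)$.
> 3. Keep each $i\in A$ with probability $\min\{1,\rho_i(Y_i)\}$, where $\rho_i(y)=e^{-\epsilon}\varphi(y-v_i)/\varphi(y-u_i)$.
> 4. With probability $1-1/T$, output the experts kept. Otherwise draw $i\in[N]$ uniformly, and output $\{i\}$ with probability $N(T-1)d_i$ and $\emptyset$ with the remaining probability. Here $d_i=\mathbb E\big[\mathbf 1\{i\in A\}(\rho_i(Y_i)-1)_+\big]$, the expectation being over Steps 1 and 2.

**Theorem 3.** *Algorithm 1 is truthful and has regret $O(m\sigma\log N)=\tilde O(mT^{3/4}+m^{3/2}\sqrt T)$. With exact real arithmetic, each round takes expected polynomial time and $1+O(1/T)$ expected calls to $\mathrm{Opt}$.*

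Step 3 makes it look to each expert as if she were scored on one half of the rounds and all her rivals on the other half. No round then contributes to both sides of the comparison.

*Proof.* **Selection probabilities.** The difference $u_i-v_i$ is a sum of $T$ independent centered terms in $[-2,2]$. By Hoeffding's inequality, $|u_i-v_i|\le a$ except with probability $1/(2NT)$. When this bound holds, $e^{-2\epsilon}\le\rho_i\le1$ everywhere.

Let $Y'$ be $Y$ with its $i$-th coordinate replaced by $v_i+L_i$. Changing the density of this coordinate gives
$$G_i:=\mathbb E[\mathbf 1\{i\in A\}\rho_i(Y_i)]=e^{-\epsilon}\Pr[i\in\mathrm{Opt}(Y')]$$
and
$$d_i=e^{-\epsilon}\,\mathbb E\big[\mathbf 1\{i\in\mathrm{Opt}(Y')\}\,(1-1/\rho_i(Y_i'))_+\big]\le\frac1{2NT}.\tag{1}$$
So Step 4 is well defined. Expert $i$ is output with probability
$$(1-1/T)(G_i-d_i)+(1-1/T)d_i=(1-1/T)G_i.$$

**Truthfulness.** If $b_t=1$, then $S_{it}$ does not enter $Y'$. If $b_t=0$, then column $t$ enters only through $\beta_{it}$. Hence $G_i$ is $i$-separable. Given the other coordinates, $i\in\mathrm{Opt}(Y')$ exactly when $Y_i'$ exceeds a finite threshold, up to a null event. Since $\varphi>0$, the slopes are positive, and Lemma 2 applies.

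**Regret.** We first analyze the team of Step 2. Its expected gain is unchanged if the same $b$ and $L$ are used in all rounds. Put $\hat S_t=2b_tS_t$ and $B_t=\mathrm{Opt}(L+\sum_{\tau\le t}\hat S_\tau)$, so that round $t$ uses $B_{t-1}$. The be-the-leader inequality (Kalai and Vempala, 2005) gives, for every $A^*\in\mathcal F$,
$$\sum_t\langle\mathbf 1_{B_t},\hat S_t\rangle\ge\sum_t\langle\mathbf 1_{A^*},\hat S_t\rangle-2m\|L\|.$$

Fix $b$ and a team $B$. Raising coordinates outside $B$ can only make $B$ less likely to be optimal. Raising those inside $B$ by at most $2$ each changes the noise density by a factor of at most $e^{2m/\sigma}$. Therefore $\Pr[B_{t-1}=B]\ge e^{-2m/\sigma}\Pr[B_t=B]$, which yields
$$\mathbb E\langle\mathbf 1_{B_t}-\mathbf 1_{B_{t-1}},\hat S_t\rangle\le4m^2/\sigma.$$
The vector $\hat S_t$ has mean $S_t$ and is independent of $B_{t-1}$. Also $\mathbb E\|L\|\le\sigma(1+\log N)$. So the team of Step 2 has regret at most $2m\sigma(1+\log N)+4m^2T/\sigma$.

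Since $G_i\ge e^{-2\epsilon}\big(\Pr[i\in A]-1/(2NT)\big)$, Steps 3 and 4 cost at most $2\epsilon mT+m+1$ in total. The choice of $\sigma$ gives the stated bound.

**Running time.** Formula (1) lets us flip a coin of bias $d_i$. A flip needs the oracle only when $\rho_i(Y'_i)>1$, which has probability at most $1/(2NT)$. Huber (2016) shows that if $C>1$ and $Cd\le1/2$, then a coin of bias exactly $Cd$ can be simulated with at most $19C$ expected flips of a coin of bias $d$. We use this with $C=N(T-1)$, and only with probability $1/T$. Wald's identity finishes the proof. ∎

## 3 Square-root regret by extrapolating the dropout rate

Algorithm 1 discards about an $\epsilon$ fraction of its team, which causes the $T^{3/4}$ term. In this section we make the experts' separate views of the data agree up to a negligible error, so that almost nothing has to be discarded.

***Dropout operator.*** Put $K=\lceil10\log(NT)\rceil$, $\delta=e^{-K}$ and $\eta=c/\sqrt{TK}$, where $c\le1$ is a small absolute constant. Let $U\subseteq[N]$ have at most two elements, and let $\lambda\in[3,6]$. Draw independent vectors
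$$Y_t=\begin{cases}\eta\lambda e_j&\text{with probability }S_{jt}/\lambda,\text{ for each }j\in U,\\ \eta\lambda\sum_{j\notin U}S_{jt}e_j&\text{with probability }1/\lambda,\\0&\text{otherwise.}\end{cases}$$
Each round thus scores one member of $U$, or scores everyone outside $U$, or is dropped. The sum $Y=\sum_tY_t$ has mean $\eta X$.

For $l=0,\dots,K$ let
$$\lambda_l=3(1+l/K),\qquad a_l=\prod_{j\ne l}\frac{\lambda_j}{\lambda_j-\lambda_l}.$$
These are Lagrange weights, so $\sum_la_lp(\lambda_l)=p(0)$ for every polynomial $p$ of degree at most $K$. For $g:\mathbb R^N\to\mathbb R$ and $h\in[0,1]^N$, define
$$D_{U,h}\,g(S)=\sum_{l=0}^Ka_l\,\mathbb E_{\lambda=\lambda_l}\,g(Y+\eta\lambda h),\qquad D_U=D_{U,0}.$$
The next lemma, proved in Appendix A, says that this quantity barely depends on $U$ and $h$.

**Lemma 4 (Extrapolation).** *For each $S$ there is a linear functional $g\mapsto Wg(S)$, defined on functions analytic near $x=\eta X$, with $W1=1$ and the following property. Suppose that for some $B\ge\beta\ge0$:*

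- *$g(x+z)=g(x)+\sum_{n\ge1}g_n(z)$ for real $z$ with $\|z\|<1$, where $g_n$ is a homogeneous polynomial of degree $n$ and $|g_n(z)|\le\beta\|z\|^n$;*
- *$|g(x+z)-g(x)|\le B(1+\|z\|)$ for all real $z$.*

*Then, for all $U$ and $h$,*
$$|Wg(S)-g(x)|\le\beta/5,\qquad|D_{U,h}\,g(S)-Wg(S)|\le B\delta.$$

***Positive-real functions.*** Some of the weights $a_l$ are negative, so extrapolation need not preserve inequalities. It does preserve them for the following class. Call $g:\mathbb R^N\to\mathbb R$ *positive-real* if, for every $x\in\mathbb R^N$, it extends holomorphically to $\{x+z:z\in\mathbb C^N,\ \|z\|<1\}$ with nonnegative real part.

Carathéodory's inequality states that a power series $\sum_nc_n\zeta^n$ with nonnegative real part on the unit disc has $|c_n|\le2\operatorname{Re}c_0$ for $n\ge1$. Applying it on complex lines through $x$, we see that a positive-real $g$ satisfies
$$|g_n(z)|\le2g(x)\|z\|^n.\tag{2}$$

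**Lemma 5.**

*(a) If $g$ is positive-real and $g\le b$ on $\mathbb R^N$, then $Wg\ge0$ and $|D_{U,h}\,g-Wg|\le2b\delta$.*

*(b) If $i\in U$, then $D_Ug$ is $i$-separable. If moreover $\partial_ig$ is positive-real and at most $2$ on $\mathbb R^N$, then its slopes in the entries $S_{it}$ are at least $-4\delta$.*

*(c) Let $f=\nabla\Phi$ have positive-real coordinates, with $f_i\le1$ and $\sum_if_i\le m$ on $\mathbb R^N$. Then*
$$\sum_t\langle S_t,Wf(S^{t-1})\rangle\ge\frac{\Phi(\eta X)-\Phi(0)-m}{\eta}-2NT\delta.$$

*Proof.* (a) By (2), Lemma 4 applies with $\beta=2g(x)$ and $B=2b$.

(b) Let $S'$ be $S$ with column $t$ set to zero, and let $Y'=Y-Y_t$. The expectation $\mathbb Eg(Y)$ is affine in $S_{it}$, with slope
$$\lambda^{-1}\mathbb E[g(Y'+\eta\lambda e_i)-g(Y')]=\eta\int_0^1\mathbb E\,\partial_ig(Y'+\theta\eta\lambda e_i)\,d\theta.$$
This does not involve column $t$. The slope of $D_Ug$ is therefore $\eta\int_0^1D_{U,\theta e_i}[\partial_ig](S')\,d\theta$. By (a), it is at least $-4\delta$.

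(c) The same computation, with $U=\emptyset$ and direction $S_t$, gives
$$D_\emptyset\Phi(S^t)-D_\emptyset\Phi(S^{t-1})=\eta\sum_iS_{it}\int_0^1D_{\emptyset,\theta S_t}f_i(S^{t-1})\,d\theta.$$
By (a), the right side is at most $\eta\langle S_t,Wf(S^{t-1})\rangle+2\eta N\delta$. We sum over $t$ and use $D_\emptyset\Phi(S^0)=\Phi(0)$.

It remains to bound $D_\emptyset\Phi(S)$ from below. We have $\Phi(x+z)-\Phi(x)=\int_0^1\langle z,f(x+\theta z)\rangle\,d\theta$. Together with (2), this shows that $\Phi$ satisfies the hypotheses of Lemma 4 with $\beta=B=2m$. Hence $D_\emptyset\Phi(S)\ge\Phi(\eta X)-m$. ∎

Let $P$ be the convex hull of $\{\mathbf 1_A:A\in\mathcal F\}$. We say that $\Phi:\mathbb R^N\to\mathbb R$, with gradient $f$, is an *admissible potential of range $R$* if:

1. for every inequality $\langle w,\cdot\rangle\le d$ valid on $P$, the function $d-\langle w,f\rangle$ is positive-real;
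2. each $\partial_if_i$ is positive-real;
3. $\Phi(x)-\Phi(0)\ge\max_{A\in\mathcal F}\langle\mathbf 1_A,x\rangle-R$ for all $x\ge0$.

The first condition says that the real part of $f$ stays in $P$ under complex perturbations of norm less than $1$.

**Theorem 6.** *If $\mathcal F$ has an admissible potential of range $R$, then there is a truthful algorithm with regret $O\big((R+m)\sqrt{T\log NT}\big)$.*

*Proof.* Condition 1 implies that each $f_i$ is positive-real, that $f_i\le1$, and that $\sum_if_i\le m$. By (2), $\partial_if_i\le2$. Put $\gamma=1/T$ and $\bar S_i=X_i/T$, and define
$$M_i(S)=(1-\gamma)\,D_{\{i\}}f_i(S)+\gamma\,\frac{1+\bar S_i}{4N}.$$

For every valid inequality, Lemma 5(a) gives $d-\langle w,Wf\rangle=W[d-\langle w,f\rangle]\ge0$. Thus $Wf\in P$. The same lemma shows that $M=(1-\gamma)Wf+\gamma q$, where $q_i$ is within $2T\delta$ of $(1+\bar S_i)/(4N)$. So $q\in[0,1/N]^N\subseteq P$, and hence $M\in P$. The rule draws a team with marginals $M$.

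By Lemma 5(b), $M_i$ is $i$-separable with slopes at least $1/(4NT^2)-4\delta>0$. Lemma 2 gives truthfulness.

Finally, $M\ge(1-\gamma)Wf$ in every coordinate. Lemma 5(c) and Condition 3 bound the regret by $(R+m)/\eta+m+1$. ∎

### 3.1 Application: Matroids and arbitrary constraints

Call a matroid *stable with weight $\Lambda$* if there is a polynomial
$$Z(w)=\sum_{\text{bases }B}c_B\prod_{i\in B}w_i,\qquad c_B\ge1,\qquad Z(1,\dots,1)\le\Lambda,$$
that is nonzero whenever all $\operatorname{Re}w_i>0$. This nonvanishing is the half-plane property studied by Choe et al. (2004). We note two classes of examples.

- **Linear matroids.** Let $V$ be an $m\times N$ integer matrix of rank $m$, with entries bounded by $H$ in absolute value. Take $Z(w)=\det(V\operatorname{diag}(w)V^\top)$. This matrix has a positive definite Hermitian part when all $\operatorname{Re}w_i>0$, so $Z(w)\ne0$. The Cauchy–Binet formula gives $c_B=\det(V_B)^2\ge1$, and Hadamard's inequality allows $\Lambda=(NH^2)^m$. Forests in a graph have $H=1$.
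- **Transversal matroids.** There are $m$ seats, each open to a subset of the experts, and all seats can be filled at once. Let $c_B$ count the ways of seating $B$. This polynomial has the half-plane property (Choe et al., 2004, Section 10), and we may take $\Lambda=N^m$. Quotas on disjoint groups are a special case.

**Corollary 7.**

*(a) If $\mathcal F$ consists of the independent sets of a stable matroid with weight $\Lambda$, then there is a truthful algorithm with regret $O\big((m+\log\Lambda)\sqrt{T\log NT}\big)$. For graphic and transversal matroids this is $O\big(m\log N\sqrt{T\log NT}\big)$.*

*(b) Every $\mathcal F$ admits a truthful algorithm with regret $O\big(m\log|\mathcal F|\sqrt{T\log NT}\big)=\tilde O(m^2\sqrt T)$.*

*Proof.* (a) Take $\Phi(x)=2\log Z(w)$ with $w_i=e^{x_i/2}$. Condition 3 holds with $R=2\log\Lambda$. Under a complex perturbation of norm less than $1$ we have $|\arg w_i|<\pi/4$, so $f_i=w_i\,\partial_iZ/Z$ is holomorphic.

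Fix $J\subseteq[N]$. Let $q(\zeta)$ be the value of $Z$ after each $w_i$ with $i\in J$ is multiplied by $\zeta$. If $\zeta\ne0$ and $\operatorname{Re}\zeta\ge0$, then all the resulting variables lie in one open half-plane whose boundary passes through the origin. Since $Z$ is homogeneous, $q(\zeta)\ne0$.

Hence the roots $\zeta_j$ of $q$ have nonpositive real parts. There are at most $\operatorname{rank}(J)$ of them, so
$$\operatorname{Re}\sum_{i\in J}f_i=\operatorname{Re}\frac{q'(1)}{q(1)}=\sum_j\operatorname{Re}\frac1{1-\zeta_j}\in[0,\operatorname{rank}(J)].$$
These inequalities describe $P$ (Edmonds, 1970), which proves Condition 1.

For Condition 2, note that $\partial_if_i=f_i(1-f_i)/2$. Taking $J=\{i\}$ shows that either $f_i\in\{0,1\}$, or $f_i=1/(1+u)$ with $\operatorname{Re}u>0$. In the second case $f_i(1-f_i)=1/(u+2+1/u)$ has positive real part.

(b) Take $\Phi(x)=2m\log\sum_{A\in\mathcal F}\exp(\langle\mathbf 1_A,x\rangle/(2m))$, which has range $2m\log|\mathcal F|$. Under a complex perturbation of norm less than $1$, each summand has argument in $(-1/2,1/2)$. So a ratio of two nonempty partial sums has positive real part.

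The real parts of the normalized summands therefore form a distribution on $\mathcal F$, which gives Condition 1. Condition 2 follows as in (a), with $u$ the ratio of the sums over $A\not\ni i$ and over $A\ni i$. Finally, $|\mathcal F|\le(N+1)^m$. ∎

### 3.2 Application: Truthful leaderboards

The learner now outputs a ranking of all $N$ experts in each round. For $1\le k<N$, its first $k$ positions form a team of size exactly $k$, which we compare with the best $k$ experts in hindsight.

**Theorem 8.** *There is a ranking algorithm whose first $k$ positions, simultaneously for all $1\le k<N$, form a truthful selection with regret $O\big(k\log(eN/k)\sqrt{T\log NT}\big)$.*

Up to a constant, any nonincreasing prize schedule is a nonnegative combination of top-$k$ indicators. Honesty is therefore optimal under every such schedule, and uniquely optimal unless the schedule is constant.

Let $\psi(u)=1/(1+e^{-u/20})$. For $0<\kappa<N$, define $\tau_\kappa(x)$ by $\sum_j\psi(x_j-\tau_\kappa)=\kappa$. Put
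$$C_{ik}(x)=\psi(x_i-\tau_k(x)),\qquad C_{i0}=0,\qquad C_{iN}=1.$$
We think of $C_{ik}$ as the probability that $i$ is in the top $k$. The following lemma is proved in Appendix B.

**Lemma 9.** *The functions $C_{ik}-C_{i,k-1}$, $\ \partial_iC_{ik}$, and $-\partial_jC_{ik}$ for $j\ne i$ are positive-real and at most $1$ on $\mathbb R^N$.*

*Proof of Theorem 8.* Every position must be filled, so we let expert $N$ absorb the extrapolation error. Define
$$\hat C_{ik}=D_{\{i,N\}}C_{ik}\quad(i<N),\qquad\hat C_{Nk}=k-\sum_{i<N}\hat C_{ik}.$$
Each $C_{ik}$ is a sum of positive-real increments, and $\sum_iWC_{ik}=k$. So Lemma 5(a) gives $|\hat C_{ik}-WC_{ik}|\le2N\delta$ for every $i$, including $i=N$.

Each $\hat C_{ik}$ is $i$-separable with slopes at least $-4N\delta$. For $i<N$ this is Lemma 5(b). For $i=N$, apply Lemma 5(b) to each $-C_{jk}$ with $j<N$ and add the results.

Put $\gamma=1/T$ and $\bar S_i=X_i/T$, and set
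$$E_{ik}=\frac kN+\frac{k(N-k)}{2N^2}\Big(\bar S_i-\frac1N\sum_j\bar S_j\Big),\qquad M_{ik}=(1-\gamma)\hat C_{ik}+\gamma E_{ik}.$$
Then $M_{i0}=0$, $M_{iN}=1$ and $\sum_iM_{ik}=k$. We also have $E_{ik}-E_{i,k-1}\ge1/(2N)$ and $W[C_{ik}-C_{i,k-1}]\ge0$. Hence
$$M_{ik}-M_{i,k-1}\ge\gamma/(2N)-4N\delta>0.$$
These increments form a doubly stochastic matrix. By the Birkhoff–von Neumann theorem, there is a random ranking that places $i$ in the top $k$ with probability $M_{ik}$ for all $i$ and $k$.

For $1\le k<N$, the function $M_{ik}$ is $i$-separable with slopes at least $\gamma/(8NT)-4N\delta>0$. Lemma 2 gives truthfulness.

For the regret, observe that $(C_{ik})_i$ is the gradient of
$$\Phi_k(x)=\min_\tau\Big\{k\tau+20\sum_j\log\big(1+e^{(x_j-\tau)/20}\big)\Big\}.$$
Since $20\log(1+e^{u/20})\ge\max\{u,0\}$, the value $\Phi_k(x)$ is at least the sum of the $k$ largest coordinates of $x$. Choosing $\tau=20\log(N/k)$ shows that $\Phi_k(0)\le20k\log(eN/k)$.

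Now apply Lemma 5(c) with $m=k$, and use $M_{ik}\ge(1-\gamma)WC_{ik}-2N\delta$. The regret is at most $(20k\log(eN/k)+k)/\eta+k+1$. ∎

### 3.3 Comparison to related work

Witkowski et al. (2023) obtain exact truthfulness by awarding one lottery point per event, and their mechanism extends to rankings. Frongillo et al. (2021) show that it needs $\Omega(N\log N)$ events even to find one good forecaster. They obtain a logarithmic dependence on $N$ by relaxing to approximate truthfulness.

Komiyama et al. (2025) analyze an online version of the event lottery, and conjecture that regret $\Omega(\sqrt{NT})$ is unavoidable. Theorem 8 has polylogarithmic dependence on $N$ at every position, so it disproves this conjecture in particular. For each $k$, it also solves the additive problem of Sadeghi and Fazel (2023) for non-myopic experts, with nearly optimal regret.

Several of our tools come from earlier work.

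- Binarized dropout for the experts problem is due to van Erven et al. (2014).
- The density ratio bound in Algorithm 1 is that of the Laplace mechanism (Dwork et al., 2006). The stability step follows Neu and Bartók (2013).
- Dughmi et al. (2017) used Bernoulli factories to make incentive constraints exact.
- The weights $a_l$ are those of Richardson extrapolation, or the generalized jackknife (Schucany et al., 1971).
- Giving a surplus to one designated agent appears in Faltings (2004). Our designated expert remains a full competitor.

***Note.*** We do not claim polynomial running time for Theorems 6 and 8. We also do not know whether the extra factor of $m$ in Corollary 7(b) is necessary.

## 4 Limits of exact truthfulness

In this section we use the quadratic score $s(r,y)=1-(r-y)^2$. Both lower bounds rest on one invariance: an honest expert's chance of selection cannot depend on how her information is correlated with that of her rivals. The proof is an envelope argument in the style of Milgrom and Segal (2002).

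**Lemma 10.** *Fix a weakly truthful algorithm, an expert $i$, a round $t$, and a finitely supported law for $z_\tau=(y_\tau,(r_{j\tau})_{j\ne i})$. Suppose that $i$ observes uniform signs $\xi_\tau$, that the pairs $(\xi_\tau,z_\tau)$ are i.i.d., and that she reports $\Pr[y_\tau=1\mid\xi_\tau]$. Then $\Pr[i\in A_t]$ depends on the joint law of $(\xi_\tau,z_\tau)$ only through the two numbers $\Pr[y_\tau=1\mid\xi_\tau=\pm1]$.*

*Proof.* Consider two joint laws with the same two numbers. Let $Q^\pm$ and $R^\pm$ be their conditional laws of $z_\tau$ given $\xi_\tau=\pm1$. Then $Q^++Q^-=R^++R^-$.

We switch from one joint law to the other one round at a time. Condition on the signals of all other rounds, so that the belief is a product across rounds. Let $\mu(r,z)$ be the selection probability when the report is $r$ and the realization is $z$ in the round being switched. By weak truthfulness, honest reporting under belief $Q$ attains
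$$V(Q)=\max_r\langle\mu(r,\cdot),Q\rangle.$$

Consider the two segments
$$(1-\theta)R^-+\theta Q^+\qquad\text{and}\qquad(1-\theta)Q^-+\theta R^+,\qquad\theta\in[0,1].$$
They have the same direction $Q^+-R^-$. At each $\theta$ they also have the same honest report $p_\theta$.

Along each segment, $V$ is convex and Lipschitz, with subgradient $\langle\mu(p_\theta,\cdot),Q^+-R^-\rangle$. Integrating gives $V(Q^+)-V(R^-)=V(R^+)-V(Q^-)$. So the average over the two signals is unchanged by the switch. ∎

**Theorem 11.** *Let $N\ge256k$. Every weakly truthful algorithm that selects at most $k$ experts per round has regret $\Omega\big(k\min\{T,\sqrt T\log(N/k)\}\big)$ against the best $k$ experts, on some sequence of beliefs and outcomes.*

The instance has two groups of experts, and in each group weaker experts are more numerous. Lemma 10 forces the slightly better group to take most of the useful seats. But the learner cannot tell which group is better.

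*Proof.* **The instance.** Put $\alpha=1/4$, $\rho=1-1/(2\sqrt T)$ and $L=\lfloor\log_4(N/k)\rfloor-3\ge1$. Each expert independently receives a type $(c,\ell)\in\{1,2\}\times\{0,\dots,L\}$. Type $(c,\ell)$ has probability $q_\ell=4^\ell q_0$. Normalization gives $q_0\ge\frac32\,4^{-L-1}$, so $Nq_0\ge24k$.

In each round, draw independent uniform signs $u_1,u_2$. An expert of type $(c,\ell)$ sees a signal $\xi$, equal to $u_c$ times an independent sign of mean $\rho^\ell$. She believes and reports $(1+\alpha\rho^\ell\xi)/2$.

Given the types and all these signs, the signed outcome $\tilde y=2y-1$ has mean $\alpha_1u_1+\alpha_2u_2$. In *world $c$* we set $\alpha_c=\alpha$ and $\alpha_{3-c}=\alpha\rho$.

The two worlds differ only in this conditional mean. It lies in $[-1/2,1/2]$ and changes by at most $(1-\rho)/2$. So the total Kullback–Leibler divergence is at most $T(1-\rho)^2/3=1/12$. By Pinsker's inequality, the worlds are within total variation distance $1/4$.

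**Seats.** Fix a round $t$. Let $x_c$ be the fraction of the $k$ seats held by types $(c,\ell)$ with $\ell<L$.

In world $c$, type $(c,\ell+1)$ reports the true conditional probability of the outcome given her signal. The signal of type $(3-c,\ell)$ induces the same conditional probabilities, but that type reports something else. Condition on the types of the other experts and apply weak truthfulness and Lemma 10. This shows that an expert is selected no more often with type $(3-c,\ell)$ than with type $(c,\ell+1)$.

Since $q_\ell=q_{\ell+1}/4$, summing over experts and levels gives $\mathbb E_c\,x_{3-c}\le1/4$. Therefore
$$\mathbb E_1[x_1+x_2]\le\mathbb E_2\,x_1+\tfrac14+\mathbb E_1\,x_2\le\tfrac34.$$
So in world 1, at least $k/4$ seats in expectation are empty or held by experts of level $L$.

**Regret.** In world 1, an expert of level $\ell$ has expected score at most $3/4+\rho^{2\ell}/64$, with equality in group 1. Compared with type $(1,0)$, each seat just counted loses at least
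$$\Gamma=\frac{1-\rho^{2L}}{64}\ge\frac{\min\{1,L/\sqrt T\}}{128}.$$

By Chebyshev's inequality, there are at least $k$ experts of type $(1,0)$, except with probability at most $1/20$. Given the types, $A_t$ is independent of the scores of round $t$. So its conditional expected regret against the $k$ best experts in expectation is always nonnegative.

The expected regret per round is thus at least $\Gamma k(1/4-1/20)$. Summing over rounds gives the bound on average, and hence for some fixed sequence. ∎

### 4.1 From additive to submodular utilities

Sadeghi and Fazel (2023) also consider the team utility $1-\prod_{i\in A}(r_{it}-y_t)^2$, which favors experts whose errors differ. Without incentive constraints, exponential weights over pairs has regret $O(\sqrt{T\log N})$ for teams of two.

**Theorem 12.** *For this utility and $N\ge16$, every weakly truthful algorithm that selects at most two experts has regret at least $T/128$ on some sequence.*

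*Proof.* Use the instance above with $\alpha_1=\alpha_2=1/4$, and with all experts at level $0$. Each expert independently belongs to group 2 with probability $1/8$, and otherwise to group 1.

By Lemma 10, an expert's selection probability does not depend on her group. So $A_t$ contains at most $2/8$ members of group 2 in expectation. It is therefore a mixed pair with probability at most $1/4$. Both groups are nonempty with probability at least $3/4$.

The loss of an expert in group $c$ is $(1+\alpha^2-2\alpha\tilde yu_c)/4$. Expanding the product shows that a mixed pair has expected utility $\alpha^2/4=1/64$ more than a pair from one group. Smaller teams do no better than a pair from one group. So each round contributes expected regret at least $(3/4-1/4)/64$. ∎

## A Proof of Lemma 4 (Extrapolation)

***Polynomials.*** Let $p$ be a polynomial on $\mathbb R^N$ of degree at most $n$. We claim that $\mathbb E\,p(Y+\eta\lambda h)$ is a polynomial in $\lambda$ of degree at most $n$, and that its value at $\lambda=0$ does not depend on $U$ or $h$.

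For a multi-index $\nu\ne0$, the moment $\mathbb EY_t^\nu$ is a constant times $\lambda^{|\nu|-1}$. In particular $\mathbb EY_t=\eta S_t$. Likewise, $(\eta\lambda h)^\nu$ is a constant times $\lambda^{|\nu|}$.

Expand $p$ into monomials in $Y_1,\dots,Y_T$ and $\eta\lambda h$, and use independence. This gives the degree bound. At $\lambda=0$, the only surviving monomials have degree at most one in each $Y_t$ and do not involve $h$. Their expectations depend only on $\eta S$. This proves the claim.

Write $z=Y+\eta\lambda h-x$, and let $\pi_n(\lambda)$ be the polynomial $\mathbb E\,g_n(z)$. Define
$$Wg(S)=g(x)+\sum_{n=1}^K\pi_n(0).$$
This is linear in $g$, satisfies $W1=1$, and does not depend on $U$ or $h$.

***Size of the weights.*** We have
$$|a_l|=\prod_{j\ne l}\frac{K+j}{|j-l|}\le\frac{(2K)^K}{l!\,(K-l)!},\qquad\text{so}\qquad\sum_l|a_l|\le\frac{(4K)^K}{K!}\le11^K.$$
The same calculation with $n$ in place of $K$ shows that every polynomial $\pi$ of degree at most $n$ satisfies
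$$|\pi(0)|\le11^n\max_{\lambda\in[3,6]}|\pi(\lambda)|.\tag{3}$$

***Size of the noise.*** Each coordinate of $z$ is a sum of $T$ independent centered terms of range at most $6\eta$, plus a shift of at most $6\eta$. By Hoeffding's inequality, its $L^{K+1}$ norm is $O(\eta\sqrt{TK})=O(c)$. Taking the maximum over coordinates costs a factor of at most $N^{1/(K+1)}\le e$. So for a small enough absolute constant $c$,
$$\mathbb E\|z\|^n\le66^{-n}\qquad(1\le n\le K+1,\ \ 3\le\lambda\le6).\tag{4}$$
By (3) and (4), $|\pi_n(0)|\le\beta\,6^{-n}$. Summing over $n$ gives $|Wg-g(x)|\le\beta/5$.

***The remainder.*** Let $r(z)=g(x+z)-g(x)-\sum_{n=1}^Kg_n(z)$. If $\|z\|\le1/2$, then $|r(z)|\le2\beta\|z\|^{K+1}$. If $\|z\|>1/2$, then
$$|r(z)|\le B(1+\|z\|)+\beta\sum_{n=1}^K2^{-n}(2\|z\|)^n.$$
In both cases $|r(z)|\le3B(2\|z\|)^{K+1}$.

The weights $a_l$ evaluate each $\pi_n$ at zero exactly. Therefore
$$|D_{U,h}\,g-Wg|=\Big|\sum_la_l\,\mathbb E_{\lambda=\lambda_l}\,r(z)\Big|\le11^K\cdot3B\cdot33^{-(K+1)}\le Be^{-K}.\qquad∎$$

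## B Proof of Lemma 9 (Positivity of the ranking rule)

For real $u$ and complex $\zeta$ with $|\zeta|\le3$,
$$\frac{\psi'(u+\zeta)}{\psi'(u)}=\Big(\cosh\frac\zeta{40}+\tanh\frac u{40}\,\sinh\frac\zeta{40}\Big)^{-2}.$$
The expression in parentheses is within $e^{3/40}-1<0.08$ of $1$. Hence
$$\big|\psi'(u+\zeta)/\psi'(u)-1\big|\le1/5.\tag{5}$$

***Extending the threshold.*** Fix $x\in\mathbb R^N$ and $0<\kappa<N$, and write $\tau=\tau_\kappa(x)$. For complex $z$ with $\|z\|<1$, consider the map
$$\Theta_z(\zeta)=\zeta+\frac{\sum_j\psi(x_j+z_j-\tau-\zeta)-\kappa}{\sum_j\psi'(x_j-\tau)},\qquad|\zeta|\le2.$$
By (5), $|\Theta_z'|\le1/5$ and $|\Theta_z(0)|\le6/5$. So $\Theta_z$ is a contraction of this disc into itself.

Its fixed point $\zeta(z)$ is the uniform limit of the iterates started at $0$, so it is holomorphic in $z$. For real $z$ it equals $\tau_\kappa(x+z)-\tau$. This extends $\tau_\kappa$ to the polydisc around $x$.

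***Positivity.*** Let $\psi_j'$ denote $\psi'(x_j+z_j-\tau-\zeta(z))$, and put $\Sigma=\sum_j\psi_j'$. By (5), each $\psi_j'$ has argument at most $\arcsin(1/5)<\pi/6$ in absolute value, and so does $\Sigma$. Thus $\psi_i'/\Sigma$ and $\psi_i'\psi_j'/\Sigma$ have positive real parts. Also $|\psi_i'/\Sigma|\le3/2$.

At real points, implicit differentiation with $\kappa=k$ gives, for $0<k<N$,
$$-\partial_jC_{ik}=\frac{\psi_i'\psi_j'}\Sigma\quad(j\ne i),\qquad\partial_iC_{ik}=\sum_{j\ne i}\frac{\psi_i'\psi_j'}\Sigma.$$
Both are therefore positive-real, and at real points they are at most $\max\psi'\le1$. For $k\in\{0,N\}$ they vanish.

Differentiating in $\kappa$ instead gives
$$C_{ik}-C_{i,k-1}=\int_{k-1}^k\frac{\psi_i'}\Sigma\,d\kappa\qquad(1\le k\le N).$$
The integrand is bounded, continuous in $\kappa\in(0,N)$, and holomorphic in $z$ with positive real part. So the integral is positive-real, and it is at most $1$ at real points. ∎
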